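\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{condition}{Condition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\cyc}{\bnu_{\rm cyclic}}
\newcommand{\lin}{\bnu_{\rm linear}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}

\title{Rate-optimal tests for lack of fit of the Bradley--Terry model on bounded-degree expanders}
\author{Claude}
\date{Autonomous unpublished manuscript}

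\begin{document}
\maketitle

\begin{abstract}
Published guarantees for lack-of-fit tests on binary paired comparisons require the squared norm of the cyclic component to be of the order of the number of items. When each item is compared a bounded number of times, this leaves out all small cyclic effects. We show that for the Bradley--Terry model the optimal order is $\sqrt r$, where $r$ is the number of independent cycles in the comparison graph, just as for Gaussian cardinal data. This holds on every graph with a spectral gap, provided each compared pair is compared at least twice and each item at least a suitable constant number of times. The alternatives must have bounded log-odds and a bounded near-best linear approximation. The graph need not contain a triangle, and the merits need not be consistently estimable. The test conditions on the numbers of wins and has finite-sample level for all merits. The logistic link matters: for the Thurstone model, on every graph with boundedly many comparisons per item, some departures of order $r$ are asymptotically undetectable.
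\end{abstract}

\section{Introduction}\label{sec:intro}

Players, products and language models are routinely ranked from wins and losses, most often by means of the Bradley--Terry (BT) model \citep{BT}. In large systems the number of items grows, while the number of comparisons available for any one item may not. This paper asks whether the model can then still be checked.

Let $\cV=\{1,\dots,K\}$ be the set of items, and suppose that $i$ and $j$ are compared $n_{ij}$ times. Write $Y_{ijk}=1$ if $i$ wins the $k^{th}$ of these comparisons and $Y_{ijk}=0$ otherwise. Distinct comparisons are independent and
\begin{equation}\label{eq:model}
\Prob(Y_{ijk}=1)=F(\nu_{ij}),\qquad \nu_{ji}=-\nu_{ij}.
\end{equation}
Unless stated otherwise, $F(x)=1/(1+e^{-x})$. The comparison graph $\cG=(\cV,\cE)$, with $\cE=\{(i,j):i<j,\ n_{ij}>0\}$, is fixed and connected. Put
\[
d_i=\sum_j n_{ij},\qquad n=\sum_{(i,j)\in\cE}n_{ij},\qquad r=|\cE|-K+1,
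\]
and assume that $r\ge1$. Let $\cL$ be the space of profiles $\bnu=(\nu_{ij})_{(i,j)\in\cE}$ of the form $\nu_{ij}=\mu_i-\mu_j$ for some merits $\mu_1,\dots,\mu_K$. The hypothesis $\bnu\in\cL$ is the BT model. With $F=\Phi$, the standard normal distribution function, it is the Thurstone model. As in \cite{Jiang}, projection onto $\cL$ in the norm $\|x\|^2=\sum_{(i,j)\in\cE}n_{ij}x_{ij}^2$ gives
\[
\bnu=\lin+\cyc .
\]
We measure lack of fit (LOF) by $\|\cyc\|^2$.

For cardinal data with Gaussian errors of known variance, the residual statistic of \cite{SD} is a multiple of a noncentral $\chi^2_r$ variable. It detects LOF once $\|\cyc\|^2$ exceeds a multiple of $\sqrt r$. The merits cost nothing, because a linear projection removes them exactly. \cite{SD} leave open the construction of principled and powerful tests for binary data. There no such projection is available, and the merits are incidental parameters in the sense of \cite{NS}.

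The strongest published guarantees that we know of are due to \cite{MS24,MS25}, who plug estimated merits into a quadratic statistic. Their formulation differs somewhat from ours: they restrict the range of the merits and work on the probability scale. In the present units their tests need $\|\cyc\|^2$ of order $K$. This is optimal on complete graphs; see also \cite{SU}. On sparse regular graphs the upper and lower bounds of \cite{MS25} are of orders $K$ and $1$. If the $d_i$ are bounded, then $n$ itself is of order $K$. A guarantee of order $K$ then says nothing about cyclic effects below a fixed size per comparison, however many items are observed. Triad counts \citep{KS,CB} do not help, since the graph may have no triangles.

Our results are the following.
\begin{enumerate}
\item We construct a test of the BT model that has finite-sample level $\alpha$ and detects $\|\cyc\|^2\ge C\sqrt r$ (Theorem \ref{thm:test}). The power guarantee needs a spectral gap, two comparisons per compared pair, a constant number of comparisons per item, and a boundedness condition on the alternative. No test improves on this order (Theorem \ref{thm:lower}).
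\item Under the same conditions on the gap, the degrees and the alternative, conditioning on the numbers of wins retains a fixed fraction of the information about $\cyc$ (Theorem \ref{thm:info}).
\item For the Thurstone model, on every graph with bounded $d_i$, departures with $\|\cyc\|^2\ge\varepsilon r$ can be hidden from any test as $r\to\infty$ (Theorem \ref{thm:probit}). The first result therefore cannot follow from an argument that applies to all smooth links.
\end{enumerate}

Section \ref{sec:test} develops the test and Section \ref{sec:limits} the limits of detectability. Section \ref{sec:examples} gives examples, and Section \ref{sec:discussion} describes what remains open. All proofs are in the Appendix.

\section{Tests for LOF in the Bradley--Terry model}\label{sec:test}

The score of an item is its number of wins. Under the BT model the score vector $S$ is sufficient, and given $S$ all compatible outcomes are equally likely. Conditioning on a sufficient statistic is a classical way to obtain valid tests \citep{BC,DS}. The difficulty is power. When $n$ is of order $K$, fixing $K$ scores could remove nearly all the information in the data. We show that it does not, under two conditions. Fix $\gamma\in(0,1]$, $B>0$ and $A\ge1$.

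\begin{condition}\label{cond:graph}
We have $\min_i d_i\ge d_0$, and the normalized Laplacian has spectral gap at least $\gamma$. That is, for all $f\in\mathbb R^K$,
\[
\sum_{(i,j)\in\cE}n_{ij}(f_i-f_j)^2\ge\gamma\min_{c\in\mathbb R}\sum_i d_i(f_i-c)^2 .
\]
\end{condition}

The constant $d_0$ will depend only on $\gamma$ and $B$. No upper bound is placed on the $n_{ij}$ or the $d_i$, so the graph may be highly unbalanced.

\begin{condition}\label{cond:profile}
We have $\|\bnu\|_\infty\le B$, and some $\boldsymbol l\in\cL$ satisfies $\|\boldsymbol l\|_\infty\le B$ and $\|\bnu-\boldsymbol l\|\le A\|\cyc\|$.
\end{condition}

Suppose that $\|\bnu\|_\infty\le B$. Then Condition \ref{cond:profile} holds with $A=1$ if the best-fitting merits have range at most $B$. It holds with $\boldsymbol l=0$ and $A=B/\varepsilon$ if $\|\cyc\|^2\ge\varepsilon^2n$. Define
\[
I(\bnu)=\E\,\KL\big(\Prob_{\bnu}(\,\cdot\mid S)\,\big\|\,\Prob_{\boldsymbol 0}(\,\cdot\mid S)\big),
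\]
where $\KL$ is the Kullback--Leibler divergence and the expectation is under $\bnu$.

\begin{theorem}\label{thm:info}
There are constants $d_0=d_0(\gamma,B)$ and $c=c(\gamma,B,A)>0$ such that, under Conditions \ref{cond:graph} and \ref{cond:profile},
\[
c\,\|\cyc\|^2\le I(\bnu)\le\|\cyc\|^2/8 .
\]
\end{theorem}

The proof neither estimates the merits nor counts the outcomes with given scores. The asymptotic formula of \cite{IIM} for such counts needs degrees that grow polynomially in $K$. Instead, we hide a single comparison. Under any law that depends on the outcomes only through the scores, the conditional log-odds of the hidden comparison has the form $g_i(s)-g_j(s)$, where $s$ is the score vector of the other comparisons. Such differences could imitate a cyclic profile if $s$ revealed which comparison is hidden. A weighted Poincar\'e inequality rules this out.

Theorem \ref{thm:info} concerns one alternative at a time. To test against all of them at once we need replication.

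\begin{condition}\label{cond:two}
We have $n_{ij}\ge2$ for all $(i,j)\in\cE$.
\end{condition}

Split the data into two halves, each with $m_{ij}=\lfloor n_{ij}/2\rfloor$ comparisons of the pair $(i,j)$. In each half, independently, do the following.
\begin{enumerate}
\item[(i)] Keep each comparison independently with probability $1/4$.
\item[(ii)] Redraw the outcomes of the kept comparisons uniformly among all outcomes that give every item the same number of wins in these comparisons.
\item[(iii)] For $(i,j)\in\cE$, take the number of kept comparisons in which $i$ beat $j$, subtract the same number after redrawing, and divide by $\sqrt{m_{ij}}$.
\end{enumerate}
This produces vectors $U,U'\in\mathbb R^{\cE}$, one for each half. Let $T=U^\top U'$. Products of two independent samples are standard in high-dimensional testing; see \cite{RBSS} for paired comparisons. Repeat the randomization $N$ times on the same two halves, obtaining $T_1,\dots,T_N$, and reject the BT model if
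\begin{equation}\label{eq:test}
R_N=\frac1N\sum_{k=1}^NT_k^2>\frac{r}{4\alpha}.
\end{equation}

\begin{theorem}\label{thm:test}
Assume Condition \ref{cond:two} and let $\alpha,\beta\in(0,1)$. For every $N$ and every $\bnu\in\cL$, the test \eqref{eq:test} rejects with probability at most $\alpha$.

Moreover, there are $d_0=d_0(\gamma,B)$ and constants $C_0,N_0$ depending only on $(\gamma,B,A,\alpha,\beta)$ with the following property. If Conditions \ref{cond:graph} and \ref{cond:profile} hold, $N\ge N_0$ and
\[
\|\cyc\|^2\ge C_0\sqrt r,
\]
then the test rejects with probability at least $1-\beta$.
\end{theorem}

Note that $d_0$ does not depend on $A$, $\alpha$, $\beta$ or $K$. For fixed $(\gamma,B,A)$ the test is therefore consistent whenever $N\to\infty$ and $\|\cyc\|^2/\sqrt r\to\infty$, even if all the $d_i$ stay bounded. The test does not use $\gamma$, $B$ or $A$.

Step (ii) amounts to drawing a uniform perfect matching between the kept comparisons and slots, one slot for each win of each item. The algorithm of \cite{JSV} does this in polynomial time, up to an arbitrarily small error in total variation.

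\section{Limits of detectability}\label{sec:limits}

We first show, by the usual second moment method \citep{IS}, that the order $\sqrt r$ cannot be improved on any graph.

\begin{theorem}\label{thm:lower}
Let $\alpha+\beta<1$. There is $c=c(\alpha,\beta,B)>0$ such that, on every comparison graph, every level $\alpha$ test of the BT model has power less than $1-\beta$ at some $\bnu=\cyc$ with $\|\bnu\|_\infty\le B$ and $\|\cyc\|^2\ge c\sqrt r$.
\end{theorem}

These profiles satisfy Condition \ref{cond:profile} with $A=1$. Hence Theorems \ref{thm:test} and \ref{thm:lower} determine the minimax separation, up to constants, under Conditions \ref{cond:graph}--\ref{cond:two}. The answer for the Thurstone model is different.

\begin{theorem}\label{thm:probit}
Let $F=\Phi$. For every $D$ there is $\varepsilon=\varepsilon(D)>0$ such that the following holds on every comparison graph with $\max_id_i\le D$. Any test that has level $\alpha$ for all merits in $[0,1]$ has power at most $\alpha+D/(\varepsilon r)$ at some $\bnu$ with $\|\bnu\|_\infty\le1$ and $\|\cyc\|^2\ge\varepsilon r$.
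\end{theorem}

If $r\ge K/2$, these profiles satisfy Condition \ref{cond:profile} with $B=1$ and $A=\sqrt{D/\varepsilon}$. The proof uses only the fact that $\Phi(t)$ and $\Phi(t-1)$ satisfy no polynomial relation, whereas their logistic counterparts satisfy a bilinear one. The contrast resembles the special role of the logit found by \cite{Ch} in panel data with fixed effects.

Finally, neither replication nor the spectral gap can simply be dropped from Theorem \ref{thm:test}. Part (i) below parallels an observation of \cite{RBSS} on two-sample tests.

\begin{proposition}\label{prop:needed}
Consider any sequence of level $\alpha$ tests of the BT model.
\begin{enumerate}
\item[(i)] If $n_{ij}=1$ on $\cE$ and $r\to\infty$, the power is at most $\alpha+o(1)$ at some $\bnu$ with $\|\bnu\|_\infty\le1$ and $\|\cyc\|^2\ge r/2$.
\item[(ii)] If $\cG$ is a single cycle, $n_{ij}=m$ is fixed and $K\to\infty$, the power is at most $\alpha+o(1)$ at some $\bnu$ with $\|\bnu\|_\infty\le1$ and $\|\cyc\|^2\ge\varepsilon n$, where $\varepsilon=\varepsilon(m)>0$.
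\end{enumerate}
\end{proposition}

\section{Illustrative examples}\label{sec:examples}

Let $\cG$ be $d$-regular with spectral gap at least $\gamma$, and let $n_{ij}=m$ on $\cE$. Suppose that $d\ge3$ and $m\ge2$ are fixed, with $md\ge d_0$, and that $K\to\infty$. Random regular graphs have such a gap with high probability \citep{Fr}. So do the graphs of \cite{LPS}, whose shortest cycles have length of order $\log K$. Table \ref{tab:rates} shows how large the mean squared cyclic effect $\|\cyc\|^2/n$ must be.

\begin{table}[h]
\centering
\caption{Order of $\|\cyc\|^2/n$ needed for detection on bounded-degree expanders, over profiles satisfying Condition \ref{cond:profile} with $B\ge1$ and a sufficiently large $A$.}
\label{tab:rates}
\begin{tabular}{lll}\hline
Data & Order & Source\\\hline
Cardinal, Gaussian errors & $K^{-1/2}$ & $\chi^2$ test\\
Binary, earlier upper bound & $1$ & \cite{MS25}\\
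Binary, BT, optimal order & $K^{-1/2}$ & Theorems \ref{thm:test} and \ref{thm:lower}\\
Binary, Thurstone, lower bound & $1$ & Theorem \ref{thm:probit}\\\hline
\end{tabular}
\end{table}

The table also shows what is lost by recording only the signs of cardinal comparisons, as the Kendall--Smith test does. If the errors are standard logistic, the signs follow \eqref{eq:model} with the logistic link and the rate $K^{-1/2}$ is still attained. If the errors are standard normal, no test based on the signs is uniformly consistent against sufficiently small fixed effects.

As a second example, let $\cG$ be an Erd\H os--R\'enyi graph with $Kp_K\ge C\log K$ for a large $C$, and compare each connected pair twice. Condition \ref{cond:graph} holds with probability tending to one \citep{HKP}. The optimal order of $\|\cyc\|^2$ for the BT model is then $K\sqrt{p_K}$, compared with the earlier bound $K$.

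\section{Discussion}\label{sec:discussion}

On well-connected graphs with replication, the BT model can be checked at the same rate as a Gaussian linear model, although no single merit can be estimated consistently. Long cycles serve this purpose as well as triads do.

Our results concern orders of magnitude. The constants in the proofs are large, the critical value in \eqref{eq:test} is conservative, and we have not studied the test numerically. We do not know the smallest admissible $d_0$, or whether the second part of Condition \ref{cond:profile} can be removed. Proposition \ref{prop:needed} shows that some geometric assumption is needed, but a spectral gap may be more than is necessary. The planar grid is a natural next case.

\appendix
\section{Proofs}

We call a single comparison a \emph{game} and write $e=uv$ for a game between $u$ and $v$. Sums over $e$ run over games, so each pair is counted with its multiplicity. Let $\delta=\cyc$, $p_{uv}=F(\nu_{uv})$ and $b=F(-B)$. Then $p_{uv}\ge b$, $\|\delta\|^2=\sum_e\delta_e^2$, and orthogonality to $\cL$ reads
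\begin{equation}\label{eq:div}
\sum_{e=uv}\delta_{uv}=0\qquad\text{for each fixed }u .
\end{equation}
Write $\nabla_eg=g_u-g_v$ and $\vol(\Gamma)=\sum_{u\in\Gamma}d_u$, and let $\one_u$ be the $u^{th}$ unit vector. The letter $C$ denotes constants that depend only on $(\gamma,B)$.

Let $X$ be the vector of outcomes. For a set $H$ of games, let $P_H$ be the law of their outcomes, let $Q_H$ be the law after redrawing as in step (ii), and put $I(H)=\KL(P_H\|Q_H)$. When $H$ consists of all games, $I(H)=I(\bnu)$.

Call a law \emph{score-based} if the probability of an outcome vector depends only on its scores. Marginals of score-based laws are score-based, because scores add over games. By the chain rule, $Q_H$ minimizes $\KL(P_H\|\cdot)$ among score-based laws. Hence $I(H)$ is increasing in $H$.

A \emph{$(\lambda,J)$-sample} is a random set of games, independent of $X$, that omits the games in $J$ and contains every other game independently with probability $\lambda$. The central estimate is the following.

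\begin{proposition}\label{prop:main}
There are $d_0(\gamma,B)$, $c(\gamma,B,A)>0$ and numbers $\rho_j=\rho_j(\gamma,B,A)$, with $\rho_0=0$, such that the following holds under Conditions \ref{cond:graph} and \ref{cond:profile}. If $|J|\le j$, $\|\delta\|\ge\rho_j$ and $H$ is a $(1/4,J)$-sample, then $\E I(H)\ge c\|\delta\|^2$.
\end{proposition}

\subsubsection*{Pruning and the weights $a_u$, $w_e$}

Let $H$ be a $(\lambda,J)$-sample with $\lambda\in[1/8,1/4]$, and let $S$ be its score vector. For $W\subset\cV$, let $H[W]$ be the set of games of $H$ played within $W$. Put
\[
h=\gamma/256,\qquad \eta=bh^2/64 .
\]
The following procedure is a variant of expander pruning \citep{SW}. Its input is $H$, a vector $s\in\mathbb Z^K$ and the outcomes of the games in $H$. It starts from $W=\cV$. For $u\in W$, let $t_u$ be $s_u$ minus the number of games of $H$ that $u$ won against items outside $W$. The procedure applies two rules for as long as possible, breaking ties in a fixed order.
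\begin{enumerate}
\item[(a)] If some $u\in W$ has $t_u+1<\sum_{e=uv\in H[W]}p_{uv}-\eta d_u$, remove $u$.
\item[(b)] Otherwise, if some nonempty $Z\subset W$ with $\vol(Z)\le\vol(\cV)/2$ is joined to $W\setminus Z$ by fewer than $h\vol(Z)$ games of $H$, remove such a set that is connected in $\cG$.
\end{enumerate}
In (b) a connected choice exists, since some component of $Z$ also qualifies. If the removed volume exceeds $\vol(\cV)/4$, the procedure aborts and sets $W=\emptyset$. The output is $\omega=(H,s,W,z)$, where $z$ lists the outcomes of the games of $H\setminus H[W]$. The procedure never inspects an outcome in the final $H[W]$, so changing those outcomes, with $s$ held fixed, does not change $\omega$.

Let $\omega_k$ be the output for the input $(H,S-\one_k,X)$. Call an item \emph{bad} if it lies outside $W(\omega_k)$ for at least one $k\in\cV$. Let $\Omega$ be the set of outputs $\omega$ with $\Prob(\omega_k=\omega)>0$ for some $k\in W(\omega)$.

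For $\omega\in\Omega$, let $\pi(\omega)$ be the probability of observing the given $H$ and $z$. Let $S^W$ and $S^{W,-e}$ be the score vectors of the fixed sets $H[W]$ and $H[W]\setminus\{e\}$. For $u\in W$ and $e\in H[W]$ define
\[
a_u(\omega)=\pi(\omega)\,\Prob(S^W=t+\one_u),\qquad w_e(\omega)=\pi(\omega)\,\Prob(S^{W,-e}=t).
\]
Since the outcomes in $H[W]$ are not inspected, for $e=uv$ we have
\begin{equation}\label{eq:aw}
a_u(\omega)=\Prob(\omega_u=\omega),\qquad p_{uv}\,w_e(\omega)=\Prob(\omega_u=\omega,\ u\text{ wins }e).
\end{equation}
Consequently
\begin{equation}\label{eq:sum}
w_e\le a_u/b,\qquad \sum_{e=uv\in H[W]}p_{uv}w_e=(t_u+1)a_u .
\end{equation}
Adding \eqref{eq:aw} over the two possible winners shows that $w_e(\omega)$ is the probability that $\omega_k=\omega$ when $k$ is the winner of $e$. On that event $s$ equals $S^{-e}$, the score vector of $H\setminus\{e\}$. Setting $w_e(\omega)=0$ for $e\notin H[W]$, we obtain
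\begin{equation}\label{eq:mass}
\Prob(e\in H\text{ and neither }u\text{ nor }v\text{ is bad})\le\sum_{\omega\in\Omega}w_e(\omega)\le1 .
\end{equation}

\begin{lemma}\label{lem:bad}
Let $\zeta>0$ and let $d_0$ be large in terms of $(\gamma,B,\zeta)$. Suppose that $|J|\le j$ and $\vol(\cV)\ge32j/\gamma$. There is a set $J^*\supset J$ of games such that each endpoint of each game outside $J^*$ is bad with probability at most $\zeta$. Its size is bounded in terms of $(j,\gamma)$, and it is empty if $j=0$.
\end{lemma}

\begin{proof}
Call an item exceptional if it lies in a connected set of volume less than $8j/\gamma$ that contains an endpoint of a game in $J$. It is then joined to such an endpoint by a path whose length and degrees are all less than $8j/\gamma$. Let $J^*$ consist of $J$ and all games of exceptional items. Its size is bounded as stated.

Suppose that a nonexceptional item $u$ lies outside $W(\omega_k)$. If that run aborted, let $\Gamma$ be the set removed by the two rules. Then $\vol(\cV)/4<\vol(\Gamma)\le3\vol(\cV)/4$. Otherwise let $\Gamma$ be the component of $u$ in the subgraph of $\cG$ induced by the removed items. In both cases $\Gamma$ is a union of removed blocks, and every game leaving $\Gamma$ ends at an item that the rules never removed.

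Let $\Gamma_a\subset\Gamma$ be the set removed by rule (a). At most $\vol(\Gamma_a)+h\vol(\Gamma)$ games of $H$ leave $\Gamma$. So either fewer than $2h\vol(\Gamma)$ games of $H$ leave $\Gamma$, or $\vol(\Gamma_a)\ge h\vol(\Gamma)$. We bound the probability of each case for a fixed $\Gamma$, by events that do not involve $k$.

By Condition \ref{cond:graph}, at least $\gamma\vol(\Gamma)/4$ games leave $\Gamma$. Either none of them is in $J$ or $j\le\gamma\vol(\Gamma)/8$, so at least $\gamma\vol(\Gamma)/8$ of them lie outside $J$. The number in $H$ is binomial with mean at least $4h\vol(\Gamma)$. By Chernoff's bound, the first case has probability at most $e^{-h\vol(\Gamma)/2}$.

In the second case, order $\Gamma$ by time of removal, breaking ties by label. Direct each edge inside $\Gamma$ from the earlier item to the later one, and direct the edges leaving $\Gamma$ outward. An acyclic orientation is determined by its out-degrees, so there are at most $\prod_{v\in\Gamma}(d_v+1)$ possible orientations. There are at most $2^{|\Gamma|}$ choices of $\Gamma_a$.

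When $v\in\Gamma_a$ is removed, its games in $H[W]$ are exactly its outgoing games in $H$, and it has won at most $t_v+1$ of them. Its wins in these games thus fall below their mean by more than $\eta d_v$. For a fixed orientation and given $H$, these events involve disjoint sets of games. By Hoeffding's inequality their joint probability is at most $e^{-2\eta^2h\vol(\Gamma)}$.

With $c_1=\eta^2h$ and $d_0$ large, the two cases together have probability at most
\[
\prod_{v\in\Gamma}4(d_v+1)e^{-2c_1d_v}\le e^{-c_1\vol(\Gamma)} .
\]
The sets with $\vol(\Gamma)>\vol(\cV)/4$ contribute at most $2^Ke^{-c_1d_0K/4}\le\zeta/2$.

For the connected sets containing $u$, put $y=\min(\zeta,c_1)/2$. For large $d_0$ we have $e^{-c_1d_v}(1+y)^{d_v}\le y$ for all $v$. By induction on the depth, the sum of $e^{-c_1\vol(\cdot)}$ over all subtrees of $\cG$ with a given root is at most $y$. Every connected set has a spanning tree, so these sets also contribute at most $\zeta/2$.
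\end{proof}

The next lemma rests on a standard inequality for stable polynomials. See \cite{Wa} for the general theory and \cite{CS} for its use with orientations.

\begin{lemma}\label{lem:stable}
Fix $\omega\in\Omega$. For each $u\in W$ with $a_u>0$ there are numbers $\theta_{e,u}\ge0$, indexed by the games of $u$ in $H[W]$ and with sum at most $1$, such that
\[
\frac{p_{uv}w_e}{a_u}+\frac{p_{vu}w_e}{a_v}=1+\theta_{e,u}+\theta_{e,v}\qquad\text{whenever }e=uv\in H[W]\text{ and }a_ua_v>0 .
\]
\end{lemma}

\begin{proof}
Fix $o\in W$ with $a_o>0$ and put
\[
\theta_{e,u}=\Prob(u\text{ wins }e\mid S^W=t+\one_u)-\Prob(u\text{ wins }e\mid S^W=t+\one_o).
\]
The first probability is $p_{uv}w_e/a_u$, which gives the displayed identity. Also $\sum_e\theta_{e,u}=\I(u\ne o)$.

It remains to prove that $\theta_{e,u}\ge0$ when $u\ne o$. With $q(x)=\Prob(S^{W,-e}=x)$, cross-multiplication reduces this to
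\begin{equation}\label{eq:rhombus}
q(t+\one_u-\one_v)\,q(t+\one_o-\one_u)\le q(t)\,q(t+\one_o-\one_v).
\end{equation}
We may assume that the first factor is positive. The generating polynomial of $q$ is the product of $p_{ij}z_i+p_{ji}z_j$ over the games $ij$ of $H[W]\setminus\{e\}$. It is homogeneous, so no coefficients are merged when we set $z_u=1$. The resulting polynomial is stable, meaning that it does not vanish when all variables have positive imaginary part.

Let $\kappa$ be $t-\one_v$ with coordinate $u$ deleted, and let $\psi$ be the derivative $\partial^\kappa$ of this polynomial. Then $\psi(0)>0$. A nonzero derivative of a stable polynomial is stable \citep[Lemma 2.4]{Wa}. Factoring $\psi$ in $z_v$ therefore shows that $\operatorname{Im}(\partial_v\psi/\psi)\le0$ when all variables have positive imaginary part. By continuity this also holds at $z=\mathrm i\epsilon\one_o$ for small $\epsilon>0$. Letting $\epsilon\to0$ gives
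\[
\psi(0)\,\partial_o\partial_v\psi(0)\le\partial_v\psi(0)\,\partial_o\psi(0).
\]
These four values are the four probabilities in \eqref{eq:rhombus}, multiplied respectively by $\kappa!$, $(\kappa+\one_v+\one_o)!$, $(\kappa+\one_v)!$ and $(\kappa+\one_o)!$. The product of the first two factorials is at least that of the last two, including when $o=v$. This proves \eqref{eq:rhombus}.
\end{proof}

\begin{lemma}\label{lem:poincare}
Let $d_0$ be large in terms of $(\gamma,B)$ and let $\omega\in\Omega$. If $g\in\mathbb R^W$, and the sets $\{g>0\}$ and $\{g<0\}$ each have volume at most $\vol(\cV)/2$, then
\[
\sum_{u\in W}d_ua_ug_u^2\le C\sum_{e\in H[W]}w_e(\nabla_eg)^2 .
\]
\end{lemma}

\begin{proof}
By treating the positive and negative parts separately, we may assume that $g\ge0$. Put $f_u=\sqrt{a_u}\,g_u$ and $\Xi=\sum_ud_uf_u^2$. All sums over $e$ below are over $H[W]$.

Rule (b) applies to no level set of $f^2$, so $h\Xi\le\sum_e|\nabla_e(f^2)|$. By the Cauchy--Schwarz inequality,
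\begin{equation}\label{eq:cheeger}
\sum_e(\nabla_ef)^2\ge h^2\Xi/2 .
\end{equation}
Rule (a) does not apply either, so \eqref{eq:sum} gives $\sum_{e=uv}p_{uv}(a_u-w_e)\le\eta d_ua_u$ for each $u\in W$. Multiplying by $g_u^2$ and summing,
\begin{equation}\label{eq:energy}
\sum_eE_e\le\eta\,\Xi,\qquad E_e=p_{uv}(a_u-w_e)g_u^2+p_{vu}(a_v-w_e)g_v^2 .
\end{equation}
Let $\theta_e=\theta_{e,u}+\theta_{e,v}$ if $a_ua_v>0$, and $\theta_e=0$ otherwise. Note that $0\le\theta_e\le1$. We claim that
\begin{equation}\label{eq:edge}
E_e\ge\frac b8(\nabla_ef)^2-Cw_e(\nabla_eg)^2-C\theta_e\min(f_u^2,f_v^2).
\end{equation}

Assume that $a_u\ge a_v$, and write $p=p_{uv}$ and $q=p_{vu}$. If $a_v=0$, then $w_e=0$ and $E_e=pf_u^2$, so the claim holds. Otherwise Lemma \ref{lem:stable} gives $w_e=(1+\theta_e)\bar w$, where
\[
\bar w=\frac{a_ua_v}{pa_v+qa_u}\in[a_v,\,a_v/b].
\]
Substituting,
\[
E_e=k(f_u^2-f_v^2)-\theta_e\bar w\,(pg_u^2+qg_v^2),\qquad k=\frac{pq(a_u-a_v)}{pa_v+qa_u}.
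\]
Put $\tau=1-a_v/a_u$ and $G=\sqrt{a_v}\,|\nabla_eg|$. Then $b\tau/2\le k\le\tau\le1$ and $G^2\le w_e(\nabla_eg)^2$. Moreover,
\[
f_u^2-f_v^2=\tau f_u^2+a_v(g_u^2-g_v^2)\ge\tau f_u^2-2f_uG-G^2,\qquad|\nabla_ef|\le\tau f_u+G .
\]
It follows that
\[
k(f_u^2-f_v^2)\ge\frac b2\tau^2f_u^2-2\tau f_uG-G^2\ge\frac b4\tau^2f_u^2-CG^2\ge\frac b8(\nabla_ef)^2-CG^2 .
\]
Also $\bar w\max(g_u^2,g_v^2)\le(2/b)\{\min(f_u^2,f_v^2)+G^2\}$. This proves \eqref{eq:edge}.

By Lemma \ref{lem:stable}, $\sum_e\theta_e\min(f_u^2,f_v^2)\le\sum_uf_u^2\le\Xi/d_0$. Summing \eqref{eq:edge} and using \eqref{eq:cheeger} and \eqref{eq:energy} gives
\[
\Big(\frac{bh^2}{16}-\eta-\frac C{d_0}\Big)\Xi\le C\sum_ew_e(\nabla_eg)^2 .
\]
The bracket is at least $bh^2/32$ when $d_0$ is large.
\end{proof}

\begin{lemma}\label{lem:l4}
Under Conditions \ref{cond:graph} and \ref{cond:profile}, any weights $c_e\in[0,1]$ satisfy
\[
\sum_ec_e\delta_e^2\le CA\|\delta\|\Big(\sum_ec_e\Big)^{1/2}.
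\]
\end{lemma}

\begin{proof}
Let $x=\bnu-\boldsymbol l$ and $y_u=d_u^{-1}\sum_{e=uv}x_{uv}$. Then $\sum_ud_uy_u=0$, and $\sum_ud_uy_u^4\le2\sum_ex_e^4$ by Jensen's inequality. Let $P$ be the average of the identity and the matrix $(n_{uv}/d_u)$. The normal equations give $\delta=x-\nabla\phi$ with $\phi=\frac12\sum_{k\ge0}P^ky$.

Subtract from $P^k$ the $d$-weighted averaging operator. The difference has norm at most $(1-\gamma/2)^k$ on $\ell^2(d)$ and at most $2$ on $\ell^\infty$. By the Riesz--Thorin theorem its norm on $\ell^4(d)$ is at most $\sqrt2(1-\gamma/2)^{k/2}$. Hence $\sum_e(\nabla_e\phi)^4\le8\sum_ud_u\phi_u^4\le C\sum_ex_e^4$, and
\[
\sum_e\delta_e^4\le C\sum_ex_e^4\le C\|x\|^2\le CA^2\|\delta\|^2 .
\]
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\subsubsection*{Proof of Proposition \ref{prop:main}:}
\begin{proof}
\emph{Step 1: hiding one game.} For a set $H$ of games define
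\[
\mathcal D(H)=\inf_g\sum_{e\in H}\E\min\big\{(\delta_e-\nabla_eg(S^{-e}))^2,1\big\},
\]
where the infimum is over all maps $g:\mathbb Z^K\to\mathbb R^K$.

Fix $H$. For $H'\subset H$, let $k(H')$ be the divergence between the marginals of $P_H$ and $Q_H$ on $H'$. The latter marginal assigns a positive probability $q(s)$ to each outcome with scores $s$. Under it, given the other outcomes of $H'$, with scores $s$, the log-odds that $u$ wins $e=uv$ is
\[
\ell_e=\log q(s+\one_u)-\log q(s+\one_v).
\]
By the chain rule, $k(H')-k(H'\setminus\{e\})$ is the expected divergence between Bernoulli laws with log-odds $\nu_e$ and $\ell_e$. Since $|\nu_e|\le B$, that divergence is at least $C^{-1}\min\{(\nu_e-\ell_e)^2,1\}$.

Write $\lin=\nabla\mu$ and take $g_u(s)=\log q(s+\one_u)-\mu_u$ wherever this is defined. Then $\nu_e-\ell_e=\delta_e-\nabla_eg(s)$, and therefore
\[
\sum_{e\in H'}\{k(H')-k(H'\setminus\{e\})\}\ge C^{-1}\mathcal D(H').
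\]
Let $H_\tau$ keep each game of $H$ with probability $\tau$. For $H'=H_\tau$, the left side has expectation $\tau\frac d{d\tau}\E k(H_\tau)$. Hence
\[
I(H)=k(H)\ge C^{-1}\int_{1/2}^1\E\,\mathcal D(H_\tau)\,d\tau .
\]
It thus suffices to bound $\E\,\mathcal D(H)$ from below for a $(\lambda,J)$-sample with $\lambda\in[1/8,1/4]$.

By the interpretation of $w_e$ given before \eqref{eq:mass}, it is enough to find $M=M(\gamma,B,A)\ge1$ such that, for every choice of vectors $g(\omega)$,
\begin{equation}\label{eq:goal}
\Lambda:=\sum_{\omega,e}w_e\min(y_e^2,1)\ge\|\delta\|^2/M^2,\qquad\text{where }y_e=\delta_e-\nabla_eg(\omega).
\end{equation}
Here and below, $\sum_{\omega,e}$ runs over $\omega\in\Omega$ and $e\in H[W]$. Suppose that \eqref{eq:goal} fails.

\emph{Step 2: the potentials are small.} Shift each $g(\omega)$ so that $0$ is a $d$-weighted median on $W$, and let $\tilde g$ be its truncation to $[-M,M]$. Then $|\nabla_e\tilde g|\le|\delta_e|+2M\min(|y_e|,1)$. By \eqref{eq:mass} and Lemma \ref{lem:poincare},
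\begin{equation}\label{eq:small}
\sum_{\omega,e}w_e(\nabla_e\tilde g)^2\le10\|\delta\|^2,\qquad\sum_\omega\sum_{u\in W}d_ua_u\tilde g_u^2\le C\|\delta\|^2 .
\end{equation}
These bounds do not depend on $M$. We derive a contradiction from the identity
\begin{equation}\label{eq:identity}
\sum_{\omega,e}w_e\delta_e^2=\sum_{\omega,e}w_e\delta_e\nabla_e\tilde g+\sum_{\omega,e}w_e\delta_e(\delta_e-\nabla_e\tilde g).
\end{equation}

Let $\zeta=\zeta(\gamma,B)\le1/200$ be chosen below. Since $\|\delta\|^2\le B^2\vol(\cV)/2$, we can choose $\rho_j$ so that Lemma \ref{lem:bad} applies. By Lemma \ref{lem:l4}, we can also ensure that $\sum_{e\in J^*}\delta_e^2\le\zeta\|\delta\|^2$. For $j=0$ both requirements are vacuous. By \eqref{eq:mass}, the left side of \eqref{eq:identity} is at least
\[
(1/8-2\zeta)(1-\zeta)\|\delta\|^2\ge\|\delta\|^2/10 .
\]

\emph{Step 3: the first term.} By \eqref{eq:aw}, the first term on the right of \eqref{eq:identity} equals $\sum_u\E[\I\{u\in W(\omega_u)\}\,\tilde g_u(\omega_u)\,\xi_u]$, where
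\[
\xi_u=\sum_{e=uv}\I\{e\in H,\ u\text{ wins }e,\ v\in W(\omega_u)\}\,\delta_{uv}/p_{uv}.
\]
Compare $\xi_u$ with
\[
\xi_u^0=\sum_{e=uv}\big(\I\{e\in H,\ u\text{ wins }e\}/p_{uv}-\lambda\I\{e\notin J\}\big)\delta_{uv}.
\]
This is a sum of independent centered terms, with variance at most $b^{-1}\sum_{e=uv}\delta_e^2$. By \eqref{eq:div},
\[
|\xi_u-\xi_u^0|\le b^{-1}\sum_{e=uv}|\delta_e|\,\I\{e\in J\text{ or }v\text{ is bad}\}.
\]
The last sum has $d_u$ terms. The Cauchy--Schwarz inequality and Lemma \ref{lem:bad} now give
\[
\sum_u\E\xi_u^2/d_u\le C(d_0^{-1}+\zeta)\|\delta\|^2 .
\]
With \eqref{eq:small}, the first term is at most $C(d_0^{-1}+\zeta)^{1/2}\|\delta\|^2$. Choose $\zeta$ and then $d_0$, in terms of $(\gamma,B)$ only, to make this at most $\|\delta\|^2/40$.

\emph{Step 4: the second term.} Consider the pairs $(\omega,e)$ for which $|y_e|\le1$ and neither endpoint of $e$ was truncated. For these, $\delta_e-\nabla_e\tilde g=y_e$, so they contribute at most $\|\delta\|\sqrt\Lambda\le\|\delta\|^2/M$.

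By \eqref{eq:sum} and \eqref{eq:small}, the remaining pairs have total weight at most
\[
\Lambda+\frac1{bM^2}\sum_\omega\sum_{u\in W}d_ua_u\tilde g_u^2\le C\|\delta\|^2/M^2 .
\]
By Lemma \ref{lem:l4}, the sum of $w_e\delta_e^2$ over these pairs is at most $CA\|\delta\|^2/M$. By \eqref{eq:small} and the Cauchy--Schwarz inequality, they contribute at most $C(A/M)^{1/2}\|\delta\|^2$. For large $M$ the second term is therefore at most $\|\delta\|^2/40$. This contradicts \eqref{eq:identity} and proves \eqref{eq:goal}.
\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:info}:}
\begin{proof}
The lower bound follows from Proposition \ref{prop:main} with $j=0$, since $I(H)$ is increasing in $H$. For the upper bound, the chain rule gives $I(\bnu)\le\KL(\Prob_{\bnu}\|\Prob_{\lin})$. This is at most $\|\delta\|^2/8$ because $F'\le1/4$.
\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:test}:}

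Moment bounds will show that $T$ is large with probability bounded away from zero. The following lemma turns this into high power. It is a form of the ``it ain't over till it's over'' theorem of \cite{MOO}. We prove the version we need by a change of measure, in the spirit of \cite{EWW}.

\begin{lemma}\label{lem:thin}
Let $X=(X_i)$ be a finite vector of independent binary variables, with each value having probability at least $b$. Let $Z^J$ reveal the coordinates in a $(1/4,J)$-sample and erase the others. For $\beta,\kappa\in(0,1)$ there are $j$ and $\epsilon>0$, depending only on $(b,\beta,\kappa)$, with the following property. For every event $\cA$ determined by $X$ with $\Prob(\cA)\ge\beta$, there is a set $J_0$ with $|J_0|\le j$ such that
\[
\Prob\{\Prob(\cA\mid Z^J)<\epsilon\}\le\kappa\qquad\text{for all }J\supset J_0 .
\]
\end{lemma}

\begin{proof}
Put $\zeta=\beta\kappa/4$. Produce $Z=Z^J$ in two stages. First $Y$ erases $J$ and keeps each other coordinate of $X$ with probability $1/2$. Then $Z$ keeps each coordinate of $Y$ according to a fair coin. Let $M_i=\Prob(\cA\mid Y_1,\dots,Y_i)$. Let $\Delta_i$ be the largest possible value of $|M_i-M_{i-1}|$ given $Y_1,\dots,Y_{i-1}$.

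We first choose $J_0$ so that the jumps are small. Expand $\I_{\cA}=\sum_Vc_V\chi_V$, where $\chi_V$ is the product of the standardized $X_i$ over $i\in V$. Put $v_i=\sum_{V:\max V=i}c_V^2$, so that $\sum_iv_i\le1$. Let $J_0=\{i:v_i>\tau\}$, which has at most $1/\tau$ elements. For $i\in J$ we have $\Delta_i=0$. For $i\notin J$,
\[
\Delta_i\le b^{-1/2}\Big|\sum_{V:\max V=i}c_V\,\E(\chi_{V\setminus\{i\}}\mid Y)\Big| .
\]
The summands are orthogonal, and the part with $|V|>k+1$ has second moment at most $2^{-k}v_i$.

A polynomial $\phi$ of degree at most $k$ in $X$ satisfies $\E\phi^4\le(9/b)^k(\E\phi^2)^2$ \citep[Theorem 10.21]{OD}. By Jensen's inequality, the part with $|V|\le k+1$ thus has fourth moment at most $(9/b)^k\tau v_i$. Apply Markov's inequality to both parts and sum over $i$. Taking $k$ large and then $\tau$ small gives $\Prob(\max_i\Delta_i>\zeta/4)\le\zeta$.

Call $i$ \emph{safe} if $M_{i-1}\ge\zeta$ and $\Delta_i\le\zeta/4$. This is determined by $Y_1,\dots,Y_{i-1}$. Define a new law $\Prob^*$ as follows. Draw $(X,Y)$ conditionally on $\cA$. In the second stage, keep coordinate $i$ with probability $M_{i-1}/(2M_i)\le2/3$ if $i$ is safe, and with probability $1/2$ otherwise.

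Under $\Prob^*$, given the earlier $Y$'s and coins, $Y_i$ takes the value $y$ with probability $\Prob(Y_i=y)M_i/M_{i-1}$. At a safe index the modified coin cancels this factor, so $Z_i$ has its original law given the past. The laws of $Z$ under $\Prob^*$ and $\Prob$ therefore differ in total variation by at most
\[
\Prob^*(\text{some index is not safe})\le2\zeta/\beta=\kappa/2 .
\]
Here we used $\Prob(\cA,\ \min_iM_i<\zeta)\le\zeta$, which follows by optional stopping.

The divergence of a modified coin from a fair one is at most $(M_i-M_{i-1})^2/M_i^2\le2(M_i-M_{i-1})^2/\zeta^2$. Since $\sum_i\E(M_i-M_{i-1})^2\le1/4$,
\[
\KL(\Prob^*\|\Prob)\le L_0:=\log(1/\beta)+1/(\beta\zeta^2).
\]
Let $\mathcal B=\{\Prob(\cA\mid Z)<\epsilon\}$, so that $\Prob(\cA\cap\mathcal B)\le\epsilon$. Data processing gives
\[
\Prob^*(\mathcal B)=\Prob^*(\cA\cap\mathcal B)\le\frac{L_0+\log2}{\log(1/\epsilon)},
\]
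which is at most $\kappa/2$ for small $\epsilon$. As $\mathcal B$ depends only on $Z$, we conclude that $\Prob(\mathcal B)\le\kappa$.
\end{proof}

We now prove the theorem.

\begin{proof}
Write $|\cdot|$ for the Euclidean norm and $\Sigma=\E UU^\top$. Since $U$ and $U'$ are independent and identically distributed, $\E T=|\E U|^2$ and $\E T^2=\tr\Sigma^2$. Redrawing preserves the scores, so $U$ lies in a fixed subspace of dimension $r$. Let $\tilde X$ denote the redrawn outcomes. Given the kept set $H$,
\[
z^\top U=\ell(X)-\ell(\tilde X),
\]
where $\ell$ is a linear form whose squared coefficients sum to at most $|z|^2$.

\emph{Level.} If $\bnu\in\cL$, then $X$ and $\tilde X$, restricted to $H$, are independent and identically distributed given $H$ and the scores. Hence $\E(z^\top U)^2\le2\E\operatorname{Var}\{\ell(X)\mid H\}\le|z|^2/2$. It follows that $\E R_N=\tr\Sigma^2\le r/4$, and Markov's inequality gives level $\alpha$.

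\emph{Reduction to one half.} Since $n_{ij}/3\le m_{ij}\le n_{ij}/2$, the design $(m_{ij})$ satisfies Conditions \ref{cond:graph} and \ref{cond:profile} with constants $2\gamma/3$, $d_0/3$, $B$ and $2A$. From now on $\delta$, $\lin$ and $\|\cdot\|$ refer to this design, so that $\|\delta\|^2\ge C_0\sqrt r/3$. Suppose for the moment that the same set $J$ of at most $j$ games is omitted from both halves. Suppose also that $\|\delta\|^2\ge\max(\rho_j^2,\sqrt r)$.

\emph{First moment.} The vectors $X$ and $\tilde X$ have the same scores, so $Q_H(X)=Q_H(\tilde X)$. Given $H$,
\[
\E\sum_{e\in H}\delta_e(X_e-\tilde X_e)=\E\log\frac{P_H(X)}{P_H(\tilde X)}=\KL(P_H\|Q_H)+\KL(Q_H\|P_H)\ge I(H).
\]
The sum on the left is $\sum_{(i,j)}\sqrt{m_{ij}}\,\delta_{ij}U_{ij}$. Proposition \ref{prop:main} thus gives $|\E U|\ge c\|\delta\|$, and so $\E T\ge c^2\|\delta\|^2$.

\emph{Second moment.} Let $\E_0$ denote expectation under the profile $\lin$. Under that profile $\tilde X$ has the same law as $X$ on $H$. Hoeffding's lemma and the Cauchy--Schwarz inequality give $\E_0e^{z^\top U}\le e^{|z|^2/2}$. Put $\Psi=\Sigma/(\tr\Sigma^2)^{1/2}$. Its eigenvalues lie in $[0,1]$ and $\tr\Psi\le\sqrt r$. Averaging over $z\sim\mathcal N(0,\Psi/2)$,
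\[
\E_0\exp(U^\top\Psi U/4)\le\det(\mathrm{Id}-\Psi/2)^{-1/2}\le e^{\sqrt r/2}.
\]
The divergence between the laws of $U$ under $\bnu$ and $\lin$ is at most $\|\delta\|^2/8$. The variational inequality $\E\phi\le\KL+\log\E_0e^\phi$ now yields
\[
(\E T^2)^{1/2}=\E\,U^\top\Psi U\le\|\delta\|^2/2+2\sqrt r\le3\|\delta\|^2 .
\]
By the Paley--Zygmund inequality, the event $\mathcal R=\{T\ge c^2\|\delta\|^2/2\}$ has probability at least $2\kappa:=c^4/36$. The constant $\kappa$ does not depend on $j$.

\emph{Power.} Take $j$ and $\epsilon$ from Lemma \ref{lem:thin} for $(b,\beta/2,\kappa)$, and put $\epsilon'=(3/4)^{2j}\epsilon\kappa$. Take $C_0$ large enough that $\|\delta\|^2\ge\max(\rho_j^2,\sqrt r)$. Let $\varphi$ be the conditional probability of $\mathcal R$ given the data under the actual randomization, in which $J=\emptyset$. Let $\cA=\{\varphi<\epsilon'\}$.

Suppose that $\Prob(\cA)\ge\beta/2$. Apply Lemma \ref{lem:thin} to the outcomes of both halves. Enlarge $J_0$ so that it consists of the same set $J$, with $|J|\le j$, in each half. Step (i) omits all of these games with probability at least $(3/4)^{2j}$. Given that it does, the kept data $Z$ are as in the lemma. Also, $\cA$ and $\mathcal R$ are conditionally independent given $Z$. Therefore
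\[
\Prob(\cA\cap\mathcal R)\ge(3/4)^{2j}\,\E\{\Prob(\cA\mid Z)\Prob(\mathcal R\mid Z)\}\ge(3/4)^{2j}\epsilon(2\kappa-\kappa)=\epsilon' .
\]
But $\Prob(\cA\cap\mathcal R)=\E(\varphi\,\I_{\cA})<\epsilon'$, a contradiction.

Hence $\varphi\ge\epsilon'$ with probability at least $1-\beta/2$. Given such data, and for $N\ge N_0$, at least $N\epsilon'/2$ of the repetitions fall in $\mathcal R$ with probability at least $1-\beta/2$. Then $R_N\ge\epsilon'c^4\|\delta\|^4/8$, which exceeds $r/(4\alpha)$ when $C_0$ is large.
\end{proof}

In the remaining proofs, $\Pi$ is the Euclidean projection of rank $r$ on $\mathbb R^{\cE}$ for which $\|\cyc\|=|\Pi(\sqrt{n_{ij}}\,\nu_{ij})|$.

\subsubsection*{Proof of Theorem \ref{thm:lower}:}
\begin{proof}
Let $G$ be standard normal in $\mathbb R^{\cE}$. Put $x=\tau\Pi G$ with $\tau^2=\epsilon/\sqrt r$, and set $\nu_{ij}=x_{ij}/\sqrt{n_{ij}}$. Then $\bnu=\cyc$. Let $\mathcal B$ be the symmetric event that $r/2\le|\Pi G|^2\le100r$ and $\|x\|_\infty\le B$. By the Paley--Zygmund inequality and Markov's inequality for second and fourth moments,
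\[
\Prob(\mathcal B)\ge1/12-1/100-3\epsilon^2/B^4\ge1/20
\]
for small $\epsilon$. Use the law of $\bnu$ given $\mathcal B$ as a prior. It is supported on profiles with $\|\bnu\|_\infty\le B$ and $\|\cyc\|^2\ge\epsilon\sqrt r/2$.

Let primes denote an independent copy and put $V=\sum n_{ij}\tanh(\nu_{ij}/2)\tanh(\nu'_{ij}/2)$. The $\chi^2$ divergence of the mixture from $\Prob_{\boldsymbol 0}$ is
\[
\E\Big[\prod\{1+\tanh(\nu_{ij}/2)\tanh(\nu'_{ij}/2)\}^{n_{ij}}\Bigm|\mathcal B,\mathcal B'\Big]-1\le\E(\cosh V-1\mid\mathcal B,\mathcal B').
\]
For fixed $G'\in\mathcal B'$, $V$ is an odd function of $G$ with Lipschitz constant at most $\tau|x'|/4\le2.5\epsilon$. A centered $L$-Lipschitz function $V$ of $G$ satisfies $\E e^{\pm V}\le e^{L^2/2}$. The divergence is thus at most $400(e^{4\epsilon^2}-1)$. For small $\epsilon$ the total variation distance is less than $1-\alpha-\beta$, so the average power is less than $1-\beta$.
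\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:probit}:}
\begin{proof}
As $t\to-\infty$,
\[
\log\{\Phi(t-1)^i\Phi(t)^j\}=-(i+j)t^2/2+it+O(\log|t|).
\]
Distinct pairs $(i,j)$ give distinct orders of decay. These analytic functions are therefore linearly independent on $[0,1]$. Let $\psi(x,y)=(\Phi(x)^i\Phi(y)^j)_{0\le i,j\le D}$. The vectors $\psi(t-1,t)$, $t\in[0,1]$, span the whole space, so $\psi(0,0)$ is a finite linear combination of them. The coordinate $i=j=0$ shows that the coefficients sum to one.

Move the negative terms to the other side, add $\psi(-1,0)$ to both sides, and normalize. This gives laws $\pi_0,\pi_1$ on $[0,1]$ and $\theta\in(0,1/2]$, all depending only on $D$, with
\begin{equation}\label{eq:match}
\E_{\pi_0}\psi(t-1,t)=\theta\,\psi(0,0)+(1-\theta)\,\E_{\pi_1}\psi(t-1,t).
\end{equation}

A greedy coloring partitions $\cE$ into at most $2D^2$ induced matchings. Since $\tr\Pi=r$, one of them, $\mathcal M$, has $\sum_{e\in\mathcal M}\Pi_{ee}\ge r/(2D^2)$. For each $(u,v)\in\mathcal M$ put $\mu_u=t_u$ and $\mu_v=1$. Give all other items merit $0$. Thus $\nu_{uv}=t_u-1$, and $\nu_{uw}=t_u$ for every other neighbor $w$ of $u$.

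Under the null prior the $t_u$ are independent with law $\pi_0$. Under the alternative prior, independently for each $(u,v)\in\mathcal M$, we draw $t_u$ from $\pi_1$ with probability $1-\theta$. With probability $\theta$ we instead put $t_u=0$ and add $1$ to $\nu_{uv}$, so that all the $\nu_{uw}$, including $\nu_{uv}$, vanish.

Distinct items $u$ play disjoint sets of games, and all remaining games have fixed parameters. The probability of any outcome of the games of $u$ is a linear function of $\psi$. By \eqref{eq:match}, the two priors give the data exactly the same law.

Under the alternative prior, $\|\bnu\|_\infty\le1$ and $\|\cyc\|=|\Pi(\sqrt{n_e}\,\xi_e)|$. Here the $\xi_e$ are independent Bernoulli$(\theta)$ variables on $\mathcal M$ and vanish elsewhere. Hence
\[
\E\|\cyc\|^2\ge\theta(1-\theta)\sum_{e\in\mathcal M}\Pi_{ee}\ge8\varepsilon r,\qquad\varepsilon=\theta/(32D^2).
\]
A convex $L$-Lipschitz function of independent $[0,1]$-valued variables has variance at most $L^2$ \citep[Theorem 3.17]{BLM}. So $\operatorname{Var}\|\cyc\|\le D$.

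If $\varepsilon r\ge D$, then $\E\|\cyc\|\ge2\sqrt{\varepsilon r}$, and Chebyshev's inequality gives $\Prob(\|\cyc\|^2<\varepsilon r)\le D/(\varepsilon r)$. The average power is at most $\alpha$, and the claim follows. If $\varepsilon r<D$, the bound on the power is trivial, and a profile with $\|\cyc\|^2\ge\varepsilon r$ exists by the last display.
\end{proof}

\subsubsection*{Proof of Proposition \ref{prop:needed}:}
\begin{proof}
(i) Let the $\nu_{ij}$ be independent and uniform on $\{-1,1\}$. The outcomes are then independent fair coins, as under $\bnu=\boldsymbol 0$. We have $\E\|\cyc\|^2=r$, and $\operatorname{Var}\|\cyc\|\le4$ as in the preceding proof. So $\|\cyc\|^2\ge r/2$ with probability tending to one.

(ii) Orient the cycle. Let $t_e$ be the log-odds and $N_e$ the number of forward wins on edge $e$. Then $\|\cyc\|^2=n\bar t^{\,2}$, where $\bar t$ is the average of the $t_e$.

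The functions $t,1,F(t),\dots,F(t)^m$ are analytic and linearly independent. They remain independent on some finite symmetric subset of $[-1,1]$. Let $\pi_0$ be uniform on this subset. A small perturbation $\pi_1$ of $\pi_0$ has positive mean and the same first $m$ moments of $F(t)$. Drawing the $t_e$ independently from $\pi_0$ or from $\pi_1$ gives the data the same law. Under $\pi_1$, $\bar t^{\,2}\ge\varepsilon(m)>0$ with probability tending to one.

It remains to approximate this law by a mixture of BT laws. Let $P$ be the joint law of $(t_e,N_e)_e$ under $\pi_0$. Choose an edge uniformly at random and replace its log-odds by minus the sum of the others. The resulting profile lies in $\cL$. That sum diverges in absolute value, in probability. So, with probability tending to one, the chosen edge has $N_e=m$ if the sum is negative and $N_e=0$ if it is positive.

For $k\in\{0,m\}$, let $P_k$ be $P$ with one uniformly chosen pair $(t_e,N_e)$ redrawn conditionally on $N_e=k$. Up to $o(1)$ in total variation, the data from the BT mixture are distributed as under the measure $\I(\bar t<0)P_m+\I(\bar t>0)P_0$. The density of $P_k$ with respect to $P$ is $K^{-1}\sum_e\I(N_e=k)/P(N_e=k)$, which tends to $1$ in $L^1$. The two laws of the data therefore differ by $o(1)$, and the claim follows.
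\end{proof}

\end{document}
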